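# SMALL STEPS CAN MAKE W-LALM OSCILLATE: AN ORDER-SHARP CURVATURE THRESHOLD FOR NONLINEAR EXPECTATION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wasserstein linearized augmented Lagrangian method (W-LALM) converges for constraints on the mean of a probability law. We study its direct extension to nonlinear expectation constraints. We construct an entropy-regularized problem in the plane, with three quadratic constraints, whose unique solution is the standard Gaussian. For every penalty $\rho$ and **all sufficiently small** step sizes $\gamma$, the method fails on this problem from an open set of initial data. The laws concentrate near a point that travels forever along a figure eight, the KKT residual stays bounded away from zero, and averaging does not recover the solution. The instance can be chosen so that the open set comes within any prescribed distance of the solution.

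We also prove a matching positive result. Assume a $\sigma$-strongly convex potential, a small optimal multiplier, and a step-size condition of the usual form. Then the method converges if $\kappa D\le\frac{\sigma}{6}\sqrt{\gamma/\rho}$, where $\kappa$ is the curvature of the constraint functions and $D$ is the initial primal–dual distance. The example shows that this threshold is optimal up to an absolute constant.

## 1 INTRODUCTION

Calibrating a probability law often involves more than its mean. Prescribing variances or correlations, for instance, requires expectations of quadratic functions. This leads to the problem

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \Phi(\mu):=\int V\,\mathrm d\mu+\mathcal H(\mu)\quad\text{subject to}\quad \mathcal C(\mu):=\int g\,\mathrm d\mu=0, \tag{1}$$

where $V$ is smooth and convex and $\mathcal H$ is convex along generalized geodesics. We call the components of $g:\mathbb R^d\to\mathbb R^n$ the *features*.

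For affine features $g(x)=Ax-b$, Anonymous (2027) introduced W-LALM, which adds a multiplier update to the Wasserstein proximal gradient method of Salim et al. (2020). Suppose that a saddle point exists, that $\nabla V$ is $L$-Lipschitz, and that

$$\gamma L+\tfrac34\gamma\rho\|A\|^2<1. \tag{2}$$

That paper proves that the whole sequence converges weakly to a saddle point and that the squared Karush–Kuhn–Tucker (KKT) residuals are summable. It leaves more general constraints as an open direction.

The iteration still makes sense when $A$ is replaced by the Jacobian of $g$, and there are reasons to expect it to work. The constraint remains linear in $\mu$. When $\mathcal H$ is the entropy, problem (1) is therefore strictly convex along mixtures, whatever the features are. Moreover, (2) suggests that any instability can be removed by decreasing $\gamma$.

Earlier results do not decide the matter. Liu et al. (2021) and Chamon et al. (2024) study primal–dual samplers with nonlinear constraints. The convex theory of Chamon et al. assumes a convex Lagrangian for every multiplier, which restricts equality constraints to affine features. Their log-Sobolev theory treats a modified algorithm with inequality constraints.

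The closest negative result is due to Mourrat & Pillaud-Vivien (2026). They construct oscillating solutions of mean-field Langevin descent–ascent for a two-player game with a double-well payoff, strong coupling and low temperature. Local convergence for such games is studied by Seo et al. (2026) and Wang & Chizat (2026). Our laws also end up concentrated near a deterministic cycle, but our problem has no double well: its Lagrangian potential at the saddle point is $\|x\|^2/2$, at unit temperature. Both the cycle and the concentration are created by a resonance between multipliers.

The oscillator interpretation of multiplier methods appears in Platt & Barr (1987), and Baelde (2026) studies their resonance under external forcing. Our example is unforced. Its mechanism is a two-to-one version of the explosive wave interaction known in plasma physics (Coppi et al., 1969), which we analyze by classical averaging (Sanders et al., 2007).

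We answer two questions: *does a small enough step size make W-LALM converge for quadratic features, and if not, how much curvature can the features have?* Table 1 summarizes the answers.

Table 1: Convergence and non-convergence of Wasserstein primal–dual dynamics.

| Result | Setting | Conclusion |
|---|---|---|
| Anonymous (2027) | Affine features, condition (2) | Full-sequence convergence |
| Chamon et al. (2024) | Lagrangian convex for all multipliers | Averaged bounds |
| Mourrat & Pillaud-Vivien (2026) | Double-well game, low temperature | Oscillation |
| **Theorem 4.1** | Gaussian target, quadratic features, all small $\gamma$ | Oscillation and variance collapse |
| **Theorems 4.3 and 4.4** | Strongly convex $V$, conditions (9) | Worst-case threshold $\kappa D\asymp\sigma\sqrt{\gamma/\rho}$ |

**Contributions.**

- **A counterexample for all small step sizes.** Fix upper bounds on the initial second moment and multiplier, and a positive lower bound on $|\int x_1\,\mathrm d\mu_0|$. We give one quadratic problem on which W-LALM fails from all such data, for every $\rho$ and all sufficiently small $\gamma$. The local analogue of (2) holds along the entire trajectory.
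- **The same obstruction for Langevin sampling.** A rescaling of the example defeats primal–dual Langevin iterations with exact expectations and small, equal primal and dual steps.
- **An order-sharp threshold.** Under strong convexity, a bound on the optimal multiplier, and a step-size condition, both guarantees of Anonymous (2027) extend to curvature $\kappa\le\sigma\sqrt{\gamma/\rho}/(6D)$. Both can fail if $1/6$ is replaced by a larger absolute constant.

**Organization.** Section 2 fixes the assumptions, and Section 3 gives the algorithm and the hard instance. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendix.

## 2 FEATURE CURVATURE AND STANDING ASSUMPTIONS

We write $W_2$ for the quadratic Wasserstein distance and use generalized geodesics in the sense of Ambrosio et al. (2008). The entropy $\mathrm{Ent}(\mu)$ equals $\int f\log f$ if $\mu$ has density $f$, and $+\infty$ otherwise.

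**Assumption 2.1 (Standing assumptions).**

1. $V$ is $\sigma$-strongly convex with $\sigma>0$, and $\nabla V$ is $L$-Lipschitz.
2. $\mathcal H$ is proper, $W_2$-lower semicontinuous and convex along generalized geodesics, and its domain is dense.
3. $g$ is $C^1$, and $\nabla\langle v,g\rangle$ is $\kappa\|v\|$-Lipschitz for every $v\in\mathbb R^n$.
4. There is a saddle point $(\mu^\star,\lambda^\star)$. That is, $\mathcal C(\mu^\star)=0$ and $\mu^\star$ minimizes $\Phi+\langle\lambda^\star,\mathcal C\rangle$.

We call $\kappa$ the *curvature* of the features. The role of $\|A\|$ is played by

$$a(\mu):=\max_{\|v\|=1}\|\nabla\langle v,g\rangle\|_{L^2(\mu)}.$$

For affine features, $\kappa=0$ and $a(\mu)=\|A\|$.

## 3 W-LALM WITH NONLINEAR FEATURES

**Algorithm 1.** Given $\mu_0,\lambda_0$ and $\gamma,\rho>0$, repeat for $k\ge0$:

1. Set $c_k=\mathcal C(\mu_k)$, $\widehat\lambda_k=\lambda_k+\rho c_k$ and $U_k=V+\langle\widehat\lambda_k,g\rangle$.
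2. Set $P_k=\mathrm{Id}-\gamma\nabla U_k$ and $\eta_{k+1}=(P_k)_\#\mu_k$.
3. Let $\mu_{k+1}$ minimize $\mathcal H+\frac1{2\gamma}W_2^2(\cdot,\eta_{k+1})$. This is the JKO step.
4. Set $\lambda_{k+1}=\lambda_k+\rho\,\mathcal C(\mu_{k+1})$.

With $\pi_k$ an optimal plan from $\eta_{k+1}$ to $\mu_{k+1}$, the KKT residual is

$$\mathcal R_{k+1}^2:=\|c_{k+1}\|^2+\int\Big\|\frac{z-y}{\gamma}+\nabla V(y)+Dg(y)^\top\lambda_{k+1}\Big\|^2\mathrm d\pi_k(z,y). \tag{3}$$

For affine features, these are exactly the algorithm and the residual of Anonymous (2027).

**The hard instance.** Let $d=2$, $V(x)=\|x\|^2/2$ and $\mathcal H=\mathrm{Ent}$. For $\alpha,\epsilon\in(0,1]$, set

$$g(x)=\begin{pmatrix}x_1\\2x_2\\0\end{pmatrix}+\epsilon\begin{pmatrix}4x_1x_2\\-2\alpha(x_1^2-1)\\x_2^2-1+\alpha(x_1^2-1)\end{pmatrix}=:Ax+\epsilon q(x). \tag{4}$$

**Remark 3.1.**

1. Up to a constant, $\Phi$ is the relative entropy with respect to $\mathcal N(0,I)$, and this law is feasible. It is therefore the unique solution, with multiplier $\lambda^\star=0$.
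2. We have $\nabla\langle v,q\rangle(x)=\Lambda(v)x$, where
$$\Lambda(v)=\begin{pmatrix}2\alpha v_3-4\alpha v_2&4v_1\\4v_1&2v_3\end{pmatrix},\qquad\|\Lambda(v)\|\le6\|v\|.$$
Thus Assumption 2.1 holds with $\sigma=L=1$ and $\kappa=6\epsilon$.
3. For any features and any $s>0$, replacing $(g,\rho,\lambda_0)$ by $(sg,\rho/s^2,\lambda_0/s)$ leaves the laws $\mu_k$ unchanged.

## 4 NON-CONVERGENCE AND THE CURVATURE THRESHOLD

### 4.1 Resonance and persistent oscillation

Let $\mathcal E=\{\sqrt2(\cos\varphi,\sin2\varphi):\varphi\in\mathbb R\}$, a figure eight. Let $L_k$ be the Lipschitz constant of $\nabla U_k$.

**Theorem 4.1 (Persistent oscillation).** *For every $M\ge3$ and $\zeta\in(0,1)$, there exist $\alpha,\epsilon_0,r_0\in(0,1)$ with the following property. Run Algorithm 1 on instance (4) with*

$$0<\epsilon\le\epsilon_0,\qquad\sqrt{\gamma\rho}+\sqrt{\gamma/\rho}\le\epsilon_0\,\epsilon, \tag{5}$$

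*from any initial data satisfying*

$$\int\|x\|^2\,\mathrm d\mu_0\le M,\qquad\Big|\int x_1\,\mathrm d\mu_0\Big|\ge\frac1M,\qquad\|\lambda_0\|\le M. \tag{6}$$

*Then:*

*(i) For all large $k$, $\min_{z\in\mathcal E}W_2(\mu_k,\delta_z)\le\zeta$. The mean $\int x_1\,\mathrm d\mu_k$ is infinitely often above $1$ and infinitely often below $-1$.*

*(ii) $\mathcal R_k\ge r_0$ for every $k\ge1$, and $\mathcal R_k\ge1$ for all large $k$.*

*(iii) The multipliers and second moments are bounded in $k$, and $\gamma L_k+\frac34\gamma\rho\,a(\mu_k)^2\le\zeta$ for every $k$.*

For fixed $\epsilon$ and $\rho$, condition (5) holds for all small $\gamma$. The initial law may be atomic, or it may be $\mathcal N(e_1/M,I)$, which is at distance $1/M$ from the solution. By (i) and (iii), the laws have no narrow limit, although the local analogue of (2) holds with a wide margin.

Averaging does not help. The mixtures $\bar\mu_N=\frac1N\sum_{k=1}^N\mu_k$ become feasible, since $\mathcal C(\bar\mu_N)=(\lambda_N-\lambda_0)/(\rho N)\to0$. However, every narrow cluster point $\bar\mu$ satisfies $\int\operatorname{dist}(x,\mathcal E)^2\,\mathrm d\bar\mu\le\zeta^2$. For small $\zeta$, this excludes the Gaussian.

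**The mechanism.** Let $m$ and $\Sigma$ be the mean and covariance of $\mu$, and put

$$h=\sqrt{\gamma\rho},\quad\theta=\sqrt{\gamma/\rho},\quad u=\theta\lambda,\quad Z=m_1+iu_1,\quad Q=u_2-im_2,\quad\ell=u_3.$$

In the time variable $kh$, the linear part of $g$ makes $Z$ and $Q$ rotate with frequencies $1$ and $2$. The objective and the penalty act only at order $h+\theta$, which is much smaller than $\epsilon$ under (5). After the rotation is removed, the dynamics in the time variable $kh\epsilon$ is approximated by

$$\begin{aligned}
Z'&=\alpha(\bar ZQ-\ell Z),&Q'&=(1-\tfrac\alpha2)Z^2-\ell Q,\\
\ell'&=\tfrac12|Q|^2+\Sigma_{22}-1+\alpha\big(\tfrac12|Z|^2+\Sigma_{11}-1\big),&\Sigma'&=-2\ell(D_\alpha\Sigma+\Sigma D_\alpha),
\end{aligned} \tag{7}$$

where $D_\alpha=\operatorname{diag}(\alpha,1)$.

The terms $Z^2$ and $\alpha\bar ZQ$ make the two oscillations amplify each other. On average, the third constraint cannot distinguish an oscillating mean from variance. Its multiplier settles at a positive value, which limits the oscillation and drives the variance down.

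The same mechanism affects the Langevin scheme with exact expectations considered by Chamon et al. (2024):

$$\mu_{k+1}=\big[(\mathrm{Id}-\gamma\nabla(V+\langle\lambda_k,g\rangle))_\#\mu_k\big]*\mathcal N(0,2\gamma I),\qquad\lambda_{k+1}=\lambda_k+\gamma\,\mathcal C(\mu_k). \tag{8}$$

**Corollary 4.2 (Primal–dual Langevin).** *Let $V=\|x\|^2/2$, $M\ge3$ and $\zeta\in(0,1)$. There is a constant multiple of a map (4) for which (8) satisfies Theorem 4.1(i) for all sufficiently small $\gamma$, whenever $\lambda_0=0$ and $\mu_0$ satisfies (6).*

### 4.2 Convergence below the threshold and sharpness

Set

$$D^2=W_2^2(\mu_0,\mu^\star)+\frac\gamma\rho\|\lambda_0-\lambda^\star\|^2,\qquad B=a(\mu^\star)+8\kappa D.$$

**Theorem 4.3 (Convergence for weakly curved features).** *Suppose that Assumption 2.1 holds, that*

$$\kappa\|\lambda^\star\|\le\frac\sigma2,\qquad\delta:=1-\gamma(L+\sigma)-\frac34\gamma\rho B^2>0, \tag{9}$$

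*and that*

$$\kappa D\le\frac\sigma6\sqrt{\frac\gamma\rho}. \tag{10}$$

*Then $\sum_{k\ge1}W_2^2(\mu_k,\mu^\star)\le2D^2/(\gamma\sigma)$ and $\sum_{k\ge1}\mathcal R_k^2<\infty$. Moreover, $\lambda_k\to\lambda^\infty$, where $(\mu^\star,\lambda^\infty)$ is a saddle point.*

Condition (10) becomes more restrictive as the step size decreases. The next theorem shows that this dependence is necessary.

**Theorem 4.4 (Sharpness).** *There are absolute constants $C_\star,\gamma_\star>0$ such that the following holds for every $\rho>0$ and $0<\gamma\le\gamma_\star$. There exist quadratic features and initial data that satisfy Assumption 2.1 and (9), with $\sigma=L=D=1$ and*

$$\kappa D\le C_\star\,\sigma\sqrt{\gamma/\rho},$$

*for which $(\mu_k)$ has no narrow limit and $\inf_{k\ge1}\mathcal R_k>0$.*

## 5 CONCLUSION

Under Assumption 2.1 and (9), the guarantees of W-LALM extend to curvature of order $\sigma\sqrt{\gamma/\rho}/D$ and, in the worst case, no further. With nonlinear features, reducing $\gamma$ at a fixed penalty is therefore not a safe response to instability.

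The constants in the counterexample come from compactness arguments and are not explicit. The instance depends on $M$, so we do not claim that a single instance fails arbitrarily close to its solution. We also leave open whether fewer than three quadratic constraints suffice.

## A GUIDE TO THE APPENDIX

Appendix B reduces the algorithm to a recursion for its moments and finds a trapping set for (7). It then transfers the trapping property to the algorithm for all time. Appendix C proves the convergence theorem and its sharpness.

## B PROOF OF PERSISTENT OSCILLATION

### B.1 Reduction to moments

The first lemma needs no regularity of the input law.

**Lemma B.1 (Moments of the entropy step).** *Let $\eta\in\mathcal P_2(\mathbb R^2)$, and let $\mu$ minimize $\mathrm{Ent}+\frac1{2\gamma}W_2^2(\cdot,\eta)$. Then $\mu$ and $\eta$ have the same mean, and $0\preceq\Sigma(\mu)-\Sigma(\eta)\preceq2\gamma I$.*

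*Proof.* The law $\mu$ has a density. Let $T$ be the Brenier map from $\mu$ to $\eta$, and put $e(y)=y-T(y)$.

Fix a matrix $H$ and a vector $b$, and use the image of $\mu$ under $y\mapsto y+t(Hy+b)$ as a competitor. It follows that

$$t\mapsto-\log\det(I+tH)+\frac1{2\gamma}\int\|e(y)+t(Hy+b)\|^2\,\mathrm d\mu$$

has a local minimum at $0$. Differentiating gives $\int e\,\mathrm d\mu=0$ and $\int ey^\top\mathrm d\mu=\gamma I$. Hence the means agree, and

$$\Sigma(\mu)-\Sigma(\eta)=2\gamma I-\int ee^\top\mathrm d\mu.$$

The last matrix is positive semidefinite with trace $W_2^2(\mu,\eta)$. It therefore suffices to prove $W_2^2(\mu,\eta)\le2\gamma$.

For $0<t<1$, let $\mu^t=((1-t)\mathrm{Id}+tT)_\#\mu$. The change-of-variables formula of McCann (1997), with the Alexandrov derivative $\nabla T\succeq0$, gives

$$\mathrm{Ent}(\mu^t)=\mathrm{Ent}(\mu)-\int\log\det\big((1-t)I+t\nabla T\big)\,\mathrm d\mu\le\mathrm{Ent}(\mu)-2\log(1-t).$$

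Since $W_2(\mu^t,\eta)\le(1-t)W_2(\mu,\eta)$, minimality yields $(2t-t^2)W_2^2(\mu,\eta)\le-4\gamma\log(1-t)$. Divide by $2t$ and let $t\downarrow0$. □

Let $\mathcal X=\mathbb C^2\times\mathbb R\times\mathbb S^2_+$, where $\mathbb S^2_+$ is the positive semidefinite cone. We give $\mathcal X$ the Euclidean norm and the relative topology. Let $X_k=(Z_k,Q_k,\ell_k,\Sigma_k)\in\mathcal X$ be the state associated with $(\mu_k,\lambda_k)$ in Section 4.1. Define the linear map $\Omega$ through the rotations

$$e^{t\Omega}(Z,Q,\ell,\Sigma)=(e^{it}Z,e^{2it}Q,\ell,\Sigma).$$

These rotations are isometries of $\mathcal X$.

**Lemma B.2 (Moment recursion).** *If $h,\theta\le1$ and $\|X_k\|\le r$, then*

$$X_{k+1}=X_k+h\Omega X_k+h\epsilon F(X_k)+O\big(h(h+\theta)\big), \tag{11}$$

*with a constant depending only on $r$. The polynomial vector field $F$ is given by*

$$\begin{aligned}
F_Z&=2(\bar Q-Q)Z+4i\Sigma_{12}+\alpha(Q+\bar Q-\ell)(Z+\bar Z),\\
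F_Q&=Z^2-\bar Z^2-\ell(Q-\bar Q)-\tfrac\alpha2(Z+\bar Z)^2-2\alpha(\Sigma_{11}-1),\\
F_\ell&=-\tfrac14(Q-\bar Q)^2+\Sigma_{22}-1+\alpha\big(\tfrac14(Z+\bar Z)^2+\Sigma_{11}-1\big),\\
F_\Sigma&=-\Lambda(u)\Sigma-\Sigma\Lambda(u).
\end{aligned}$$

*Its average $\bar F(X)=\frac1{2\pi}\int_0^{2\pi}e^{-t\Omega}F(e^{t\Omega}X)\,\mathrm dt$ is the vector field of (7).*

*Proof.* The vector $c_k=Am_k+\epsilon\int q\,\mathrm d\mu_k$ is a polynomial in $(m_k,\Sigma_k)$. We have $\gamma=h\theta$ and $\gamma\widehat\lambda_k=h\widehat u_k$, where $\widehat u_k=u_k+hc_k$. Thus the forward map is affine:

$$P_k(x)=\big(I-\gamma I-h\epsilon\Lambda(\widehat u_k)\big)x-hA^\top\widehat u_k.$$

Together with Lemma B.1, this gives

$$\begin{aligned}
m_{k+1}&=m_k-hA^\top u_k-h\epsilon\Lambda(u_k)m_k+O(h^2+\gamma),\\
\Sigma_{k+1}&=\Sigma_k-h\epsilon\big(\Lambda(u_k)\Sigma_k+\Sigma_k\Lambda(u_k)\big)+O(h^2+\gamma).
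\end{aligned}$$

In particular, $c_{k+1}=c_k+O(h)$. Since $\theta\rho=h$, we get $u_{k+1}=u_k+hc_k+O(h^2)$. Equation (11) follows on substituting

$$m_1=\frac{Z+\bar Z}2,\qquad u_1=\frac{Z-\bar Z}{2i},\qquad u_2=\frac{Q+\bar Q}2,\qquad m_2=\frac{i(Q-\bar Q)}2.$$

To compute $\bar F$, assign weights $1,-1,2,-2$ to $Z,\bar Z,Q,\bar Q$, and weight $0$ to $\ell$ and $\Sigma$. Averaging retains exactly the monomials of weight $1$ in $F_Z$, weight $2$ in $F_Q$, and weight $0$ in $F_\ell$ and $F_\Sigma$. These are the terms in (7). □

### B.2 A trapping set for the averaged system

Let $\phi_t$ be the flow of (7). It preserves $\mathcal X$, because $\Sigma$ evolves by congruence with a diagonal matrix. Define the compact sets

$$\begin{aligned}
K_0&=\{(m_1,-im_2,0,\Sigma)\in\mathcal X:\ m\in\mathbb R^2,\ |m_1|\ge1/M,\ \|m\|^2+\operatorname{tr}\Sigma\le M\},\\
\Gamma&=\{(\sqrt2e^{i\varphi},\sqrt2e^{2i\varphi},\sqrt2,0):\varphi\in\mathbb R\}.
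\end{aligned}$$

States in $\Gamma$ have zero covariance and mean in $\mathcal E$.

**Lemma B.3 (Trapping).** *Let $\mathcal U$ be a neighborhood of $\Gamma$ in $\mathcal X$. For all sufficiently small $\alpha>0$, there are times $T_0,T>0$ and rotation-invariant sets $\mathcal O\subset K\subset\mathcal X$, with $\mathcal O$ open and $K$ compact, such that*

$$\phi_{T_0}(K_0)\subset\mathcal O,\qquad\phi_T(K)\subset\mathcal O,\qquad\phi_t(K)\subset\mathcal U\quad(0\le t\le T).$$

*The corresponding solutions exist on $[0,T_0]$ and $[0,T]$, respectively, and satisfy $Z\ne0$ there.*

*Proof.* For $Z\ne0$, introduce the rotation invariants $p=|Z|^2$ and $w=w_1+iw_2=Q\bar Z/Z$. By (7),

$$p'=2\alpha(w_1-\ell)p,\qquad w'=(1-\tfrac\alpha2)p-\ell w-2i\alpha w_2w,\qquad\Sigma_{11}'=-4\alpha\ell\Sigma_{11}. \tag{12}$$

*Step 1: the system at $\alpha=0$.* Here $Z$ and $\Sigma_{11}$ are constant, and

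$$w'=p-\ell w,\qquad\ell'=\tfrac12|w|^2+\Sigma_{22}-1,\qquad\Sigma_{22}'=-4\ell\Sigma_{22}.$$

On $\{Z\ne0\}$, put $J=\max\{|\log(p/2)|,\Sigma_{11}\}$. Where also $w_1>0$, put

$$G=\frac{|w|^2-2}4-\log\frac{w_1}{\sqrt2}+\frac{\Sigma_{22}}4+\frac12\Big(\ell-\frac p{\sqrt2}\Big)^2.$$

Then $G\ge0$, with equality exactly when $w=\sqrt2$, $\Sigma_{22}=0$ and $\ell=p/\sqrt2$. Every set $\{G\le\nu,\ J\le b\}$ is compact, and $\Gamma=\{G=J=0\}$.

The first three terms of $G$ have total derivative $p(w_1^2-2)/(2w_1)-\ell\ell'$. Therefore

$$G'=-\frac p{\sqrt2}\left[\frac{(w_1-\sqrt2)^2(w_1+\sqrt2)}{2w_1}+\frac{w_2^2}2+\Sigma_{22}\right]\le0.$$

Solutions with $w_1>0$ thus remain in a compact set. By LaSalle's principle, $w=\sqrt2$ and $\Sigma_{22}=0$ on their limit sets. Invariance of the limit set then forces $0=w'=p-\sqrt2\,\ell$. Hence $G\downarrow0$ along each solution. By Dini's theorem, this convergence is uniform over compact sets of initial data.

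On $K_0$ we have $w_1=0$, and so

$$w_1(t)=p\int_0^t\exp\Big(-\int_s^t\ell\Big)\,\mathrm ds>0\qquad(t>0).$$

After a short common time, the image of $K_0$ is a compact subset of $\{w_1>0\}$. Thus $G\to0$ uniformly from $K_0$ as well.

*Step 2: choice of constants.* Let $b_1=1+\max_{K_0}J$. Choose $b_0\in(0,1)$ and $\nu>0$ such that $\{G\le2\nu,\ J\le b_0\}\subset\mathcal U$.

On $\{G=0\}$ we have $\ell=p/\sqrt2>0$ and $w_1-\ell=(2-p)/\sqrt2$. By compactness, after decreasing $\nu$ there is $c>0$ such that, on $\{G\le2\nu,\ J\le b_1+1\}$,

$$\ell\ge c,\qquad\text{and}\qquad\operatorname{sign}(p-2)(w_1-\ell)\le-c\ \text{ whenever }|\log(p/2)|\ge b_0/4. \tag{13}$$

Let $K_1=\{G\le\nu,\ J\le b_1\}$. By Step 1, there is $T>0$ such that the time-$T$ flow at $\alpha=0$ maps $K_0\cup K_1$ into $\{G\le\nu/2\}$. None of these choices depends on $\alpha$.

*Step 3: small positive $\alpha$.* By continuous dependence on parameters, the following hold for all small $\alpha$:

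- Solutions from $K_0\cup K_1$ exist on $[0,T]$, have $Z\ne0$, and end in $\{G<\nu\}$.
- Along these solutions, $J$ changes by less than $1$.
- Solutions from $K_1$ satisfy $G\le2\nu$ throughout $[0,T]$.

In particular, $\phi_T(K_0)\subset K_1$, and (13) applies along solutions from $K_1$. By (12), each of $|\log(p/2)|$ and $\Sigma_{11}$ then has derivative at most $-cb_0\alpha$ whenever it is at least $b_0/4$. Consequently,

$$J(\phi_tX)\le\max\{b_0/4,\ J(X)-cb_0\alpha t\},\qquad X\in K_1,\quad0\le t\le T. \tag{14}$$

Set $K=\{G\le\nu,\ J\le b_0\}$ and $\mathcal O=\{G<\nu,\ J<b_0\}$. Inequality (14) gives $\phi_T(K)\subset\mathcal O$ and $\phi_t(K)\subset\mathcal U$ for $t\le T$. It also gives $\phi_T(K_1)\subset K_1$, so it can be iterated. Hence $\phi_{jT}(K_1)\subset\mathcal O$ for some $j\ge1$. Take $T_0=(j+1)T$. □

### B.3 Transfer to the algorithm

**Lemma B.4 (Discrete averaging).** *Fix $\alpha$, a time $T'$, and a compact set $K'\subset\mathcal X$ from which $\phi_t$ exists on $[0,T']$. There are $C,\omega_0>0$ with the following property. If $Y\in K'$ and*

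$$\omega:=\epsilon+\frac{h+\theta}\epsilon+\|X_j-Y\|\le\omega_0,$$

*then*

$$\|X_{j+k}-e^{kh\Omega}\phi_{kh\epsilon}(Y)\|\le C\omega\qquad\text{whenever }0\le kh\epsilon\le T'.$$

*Proof.* Take $j=0$. Fix a ball centered at the origin that contains the unit neighborhood of $\bigcup_{t\le T'}\phi_t(K')$. We estimate the steps that start in this ball.

Put $Y_k=e^{-kh\Omega}X_k$ and $f(t,X)=e^{-t\Omega}F(e^{t\Omega}X)$. Since $e^{-h\Omega}(I+h\Omega)=I+O(h^2)$, recursion (11) becomes

$$Y_{k+1}=Y_k+h\epsilon f(kh,Y_k)+O\big(h(h+\theta)\big).$$

The function $\chi(t,X)=\int_0^t(f(s,X)-\bar F(X))\,\mathrm ds$ is smooth and $2\pi$-periodic in $t$, and polynomial in $X$. Its derivatives are therefore bounded on bounded sets of $X$, uniformly in $t$. Hence

$$\chi((k+1)h,Y_{k+1})-\chi(kh,Y_k)=h\big(f(kh,Y_k)-\bar F(Y_k)\big)+O\big(h(\epsilon+h+\theta)\big).$$

Define $\widetilde Y_k=Y_k-\epsilon\chi(kh,Y_k)$. Then $\widetilde Y_k-Y_k=O(\epsilon)$, and

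$$\widetilde Y_{k+1}=\widetilde Y_k+h\epsilon\bar F(\widetilde Y_k)+O\big(h(\epsilon^2+h+\theta)\big).$$

The remainder is $O(h\epsilon\omega)$. The sequence $\phi_{kh\epsilon}(Y)$ satisfies the same recursion with remainder $O(h^2\epsilon^2)$. The discrete Gronwall inequality now gives $\|Y_k-\phi_{kh\epsilon}(Y)\|\le C\omega$ for $kh\epsilon\le T'$, up to and including a first exit from the ball. If $C\omega_0<1$, this estimate rules out such an exit. □

**Proof of Theorem 4.1.** Choose $r>0$ so small that every state within $2r$ of $\Gamma$ satisfies

$$|Z|\ge1.3,\qquad\operatorname{dist}(m,\mathcal E)^2+\operatorname{tr}\Sigma\le\zeta^2. \tag{15}$$

Apply Lemma B.3 to the $r$-neighborhood of $\Gamma$, and fix an admissible $\alpha$. All constants below depend only on $M$ and $\zeta$. We take $\epsilon_0$ small in terms of them.

By (6), $X_0$ is within $\theta M$ of $K_0$. By (5), Lemma B.4 applies to $(K_0,T_0)$ with $\omega=O(\epsilon_0)$. The compact set $\phi_{T_0}(K_0)$ has positive distance from $\mathcal X\setminus\mathcal O$, and $\mathcal O$ is rotation invariant. Rounding the final time adds an error $O(h\epsilon)$. Hence $X_{k_0}\in K$ for $k_0=\lfloor T_0/(h\epsilon)\rfloor$.

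The same argument for $(K,T)$ shows that $X_j\in K$ implies $X_{j+k_1}\in K$, where $k_1=\lfloor T/(h\epsilon)\rfloor\ge1$. Each application starts from $Y=X_j$, so errors do not accumulate between windows. By induction, $X_{k_0+jk_1}\in K$ for all $j\ge0$.

Applying Lemma B.4 inside each window gives three facts:

- The sequence $(X_k)$ is bounded by a constant.
- We have $|Z_k|\ge2r_0$ for all $k$, for a constant $r_0\in(0,1)$. This holds because the comparison trajectories fill a compact subset of $\{Z\ne0\}$.
- For $k\ge k_0$, we have $\operatorname{dist}(X_k,\Gamma)\le2r$, and so (15) holds.

*(i)* The first claim follows from (15) and the identity $W_2^2(\mu_k,\delta_z)=\|m_k-z\|^2+\operatorname{tr}\Sigma_k$. For the second, (11) gives

$$Z_{k+1}=Z_k\big(1+ih+O(h\epsilon_0)\big).$$

The argument of $Z_k$ therefore advances by an amount in $[h/2,2h]$ at every step. Since $h$ is small and eventually $|Z_k|\ge1.3$, the real part of $Z_k$ exceeds $1$ and falls below $-1$ infinitely often.

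*(ii)* By Lemma B.1, $z-y$ has mean zero under $\pi_{k-1}$. Jensen's inequality in (3) and the bound $\theta\le1$ give

$$\mathcal R_k^2\ge\|c_k\|^2+\big\|\theta m_k+A^\top u_k+\epsilon\Lambda(u_k)m_k\big\|^2.$$

The first coordinates of these two vectors are $\operatorname{Re}Z_k+O(\epsilon_0)$ and $\operatorname{Im}Z_k+O(\epsilon_0)$. Thus $\mathcal R_k\ge|Z_k|-O(\epsilon_0)$, which proves both claims.

*(iii)* The bound on $X_k$ controls the second moments and $\lambda_k=u_k/\theta$. It also gives $\gamma L_k\le\gamma+6h\epsilon\|\widehat u_k\|=O(h)$ and $\gamma\rho\,a(\mu_k)^2=O(h^2)$. □

**Remark B.5 (The resonance need not be exact).** Add to $g$ any $C^1$ map $\psi$ with $\|\psi(0)\|+\|D\psi(0)\|+\operatorname{Lip}(D\psi)\le\tau$. This adds $O(h\tau)$ to the remainder in (11), so Lemma B.4 holds with $h+\theta+\tau$ in place of $h+\theta$. After decreasing $\epsilon_0$, conclusion (i) persists whenever $\tau\le\epsilon_0\epsilon$. The oscillation therefore occurs on an open set of features.

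**Proof of Corollary 4.2.** Run (8) with features $sg$, where $g$ is given by (4). In terms of the multiplier $s\lambda_k$, this is the same scheme with features $g$ and dual step $\rho=s^2\gamma$. Thus $\theta=1/s$ and $h=s\gamma$.

Gaussian convolution preserves the mean and adds $2\gamma I$ to the covariance. Omitting the penalty term and using $c_k$ in the dual update each change the moment recursion by $O(h^2)$. Hence (11) holds. The proof of Theorem 4.1(i) uses the algorithm only through (11), so it applies here, possibly with a smaller $\epsilon_0$.

Take $\epsilon=\epsilon_0$ and $s=2/\epsilon_0^2$. Then (5) holds for every $\gamma\le s^{-2}$. □

## C PROOF OF THE CURVATURE THRESHOLD

### C.1 Convergence analysis

We use the Lyapunov function of Anonymous (2027). The additional task is to keep the multipliers in the range where $U_k$ is convex.

Glue $(\mathrm{Id},P_k)_\#\mu_k$ and $\pi_k$ into a plan on $(x,z,y)$. Let $S_k$ be the integral of $\|x-y\|^2$ under this plan, so that $S_k\ge W_2^2(\mu_k,\mu_{k+1})$.

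**Lemma C.1 (One-step inequality).** *If $U_k$ is convex, $\nabla U_k$ is $L'$-Lipschitz, and $\gamma L'<1$, then for every $\nu\in\mathcal P_2(\mathbb R^d)$,*

$$\begin{aligned}W_2^2(\mu_{k+1},\nu)\le{}&W_2^2(\mu_k,\nu)-(1-\gamma L')S_k\\&-2\gamma\big[\Phi(\mu_{k+1})-\Phi(\nu)+\langle\widehat\lambda_k,c_{k+1}-\mathcal C(\nu)\rangle\big].\end{aligned} \tag{16}$$

This is Lemma C.5 of Anonymous (2027), applied to one unconstrained step with potential $U_k$. Its proof does not use the existence of a saddle point.

**Proof of Theorem 4.3.** Write $a=a(\mu^\star)$ and $d_k=W_2(\mu_k,\mu^\star)$. Assumption 2.1(3) gives $a(\mu)\le a+\kappa W_2(\mu,\mu^\star)$. Taylor's formula along an optimal plan then yields

$$\|\mathcal C(\nu)-\mathcal C(\mu)\|\le\Big(a+\kappa W_2(\mu,\mu^\star)+\frac\kappa2W_2(\mu,\nu)\Big)W_2(\mu,\nu). \tag{17}$$

By (9), the potential $V+\langle\lambda^\star,g\rangle$ is $\sigma/2$-strongly convex. Convexity of $\mathcal H$ along a geodesic from the minimizer $\mu^\star$ gives

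$$\Delta_k:=\Phi(\mu_k)-\Phi(\mu^\star)+\langle\lambda^\star,c_k\rangle\ge\frac\sigma4d_k^2.$$

Set

$$E_k=d_k^2+\theta^2\|\lambda_k-\lambda^\star\|^2-\frac{h^2}2\|c_k\|^2.$$

We prove by induction that $E_k\le D^2$ and $\|c_k\|\le Bd_k$. At $k=0$, both follow from the definition of $D$ and (17).

*Convexity of $U_k$.* Since $h^2B^2<4/3$, the induction hypothesis implies

$$\tfrac13d_k^2+\theta^2\|\lambda_k-\lambda^\star\|^2\le E_k\le D^2.$$

Therefore $d_k\le\sqrt3D$, $h\|c_k\|\le2D$ and $\theta\|\widehat\lambda_k-\lambda^\star\|\le3D$. Conditions (9) and (10) give $\kappa\|\widehat\lambda_k\|\le\sigma$. So $U_k$ is convex, and (16) holds with $L'=L+\sigma$. Taking $\nu=\mu^\star$ gives

$$d_{k+1}^2\le d_k^2-2\gamma\Delta_{k+1}-2\gamma\langle\widehat\lambda_k-\lambda^\star,c_{k+1}\rangle-(1-\gamma L')S_k. \tag{18}$$

*A preliminary bound on the next iterate.* We have $6ha\le7$ and $3h\kappa D\le\gamma\sigma/2\le1/4$, where the last step uses $2\gamma\sigma\le\gamma(L+\sigma)<1$. By (17) and (18),

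$$d_{k+1}^2\le3D^2+6hD\Big(ad_{k+1}+\frac\kappa2d_{k+1}^2\Big)\le3D^2+7Dd_{k+1}+\frac14d_{k+1}^2.$$

Hence $d_{k+1}\le10D$ and $W_2(\mu_k,\mu_{k+1})\le12D$. Applying (17) again gives

$$\|c_{k+1}\|\le Bd_{k+1},\qquad\|c_{k+1}-c_k\|^2\le B^2S_k. \tag{19}$$

*Descent.* The multiplier update satisfies

$$\theta^2\big(\|\lambda_{k+1}-\lambda^\star\|^2-\|\lambda_k-\lambda^\star\|^2\big)=2\gamma\langle\lambda_k-\lambda^\star,c_{k+1}\rangle+h^2\|c_{k+1}\|^2.$$

Adding this to (18) and rearranging gives

$$E_{k+1}-E_k\le-2\gamma\Delta_{k+1}-(1-\gamma L')S_k+\frac{3h^2}4\|c_{k+1}-c_k\|^2-\frac{h^2}4\|c_{k+1}+c_k\|^2.$$

By (19),

$$E_{k+1}+2\gamma\Delta_{k+1}+\delta S_k\le E_k. \tag{20}$$

This completes the induction. Since $E_k\ge0$, summing (20) gives $\sum_{k\ge1}d_k^2\le2D^2/(\gamma\sigma)$ and $\sum_kS_k<\infty$. In particular, $\sum_k\|c_k\|^2<\infty$.

*Residuals.* On the glued plan, the vector inside the integral in (3) equals

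$$\frac{x-y}\gamma+\nabla U_k(y)-\nabla U_k(x)+\rho\,Dg(y)^\top(c_{k+1}-c_k).$$

Because $a(\mu_{k+1})\le a+\sqrt3\kappa D\le B$, its $L^2$ norm is at most $(\gamma^{-1}+L'+\rho B^2)\sqrt{S_k}$. Thus $\sum_k\mathcal R_k^2<\infty$.

*Multipliers.* We have $d_k\to0$, $c_k\to0$ and $\Delta_k\to0$, so $\Phi(\mu_k)\to\Phi(\mu^\star)$. Let $\lambda^\infty$ be a cluster point of the bounded sequence $(\lambda_k)$. Passing to the limit in (16) along the corresponding subsequence shows that $(\mu^\star,\lambda^\infty)$ is a saddle point.

Inequalities (16) and (19) are now known for every $k$. Hence (20) also holds with $\lambda^\infty$ in place of $\lambda^\star$, and its gap term remains nonnegative. The corresponding energy is nonincreasing and tends to zero along a subsequence, so it tends to zero. Therefore $\lambda_k\to\lambda^\infty$. □

### C.2 Sharpness

**Proof of Theorem 4.4.** Take $\alpha$ and $\epsilon_0$ from Theorem 4.1 with $M=3$ and $\zeta=1/2$. Let $\mu_0=\mathcal N(e_1,I)$ and $\lambda_0=0$. Then (6) holds and $D=1$.

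For $\gamma\le\epsilon_0^4/4$, put $\epsilon=2\sqrt\gamma/\epsilon_0$. Condition (5) holds with penalty $1$. With the features (4) and this penalty, the laws therefore have no narrow limit and the residuals are bounded below.

Now use the features $\rho^{-1/2}g$ with penalty $\rho$. By Remark 3.1(3), the laws are unchanged. The integral in (3) is also unchanged, and the feasibility term is multiplied by $1/\rho$. So the residuals remain bounded away from zero.

The new features have curvature

$$\kappa=\frac{6\epsilon}{\sqrt\rho}=\frac{12}{\epsilon_0}\sqrt{\frac\gamma\rho}.$$

Finally, $\lambda^\star=0$ and $\sqrt\rho\,B\le2+6\sqrt2\,\epsilon+48\epsilon\le59$. Thus (9) holds for all $\gamma$ below an absolute constant. Take $C_\star=12/\epsilon_0$. □
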